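# What aggregation rules remain when locality is weakened?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study aggregation rules that need not be local but are *$L$-stable*: reversing one pair in the preferences of one agent reverses at most $L$ pairs in the collective preferences. Fix $L$ and the number of agents, and let the number $m$ of alternatives grow. We prove that if a unanimous rule from rankings to rankings is $L$-stable and is neutral or Paretian, then on every profile every top set of the collective ranking is, up to $o(m)$ alternatives, a Boolean combination of at most $\lfloor (L+1)/2\rfloor$ top sets of individual rankings. Every monotone combination of this size occurs. Consequently, for these rules Arrow's theorem holds up to $o(m^2)$ pairs when $L\le 2$, and fails when $L=3$. It holds in this form for every $L$ if the rule is first-order definable, or is the restriction of a neutral $L$-stable rule on all tournaments. The main tool is the Poincaré–Miranda theorem.

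**Keywords:** Social choice theory · Aggregation rule · Neutrality · Locality · Bounded response · Impossibility theorem

## 1 Introduction

This paper concerns aggregation rules that need not be *local*, that is, need not satisfy Arrow's independence of irrelevant alternatives. The starting point is Tarski's view [1] that the logical notions are those invariant under all permutations of the universe. Polyakov [2] brought this view to social choice by calling a rule logical if it has a nontrivial, isomorphism-closed class of invariant domains. For choice from pairs in a finite set of at least five alternatives, he proved that a local rule is logical exactly when it is neutral, and that such rules fall into four types. His framework admits nonlocal rules. His classification, however, rests on locality, as do the impossibility theorems of Shelah [3] and of Polyakov and Shamolin [4].

Under a local rule, an agent who changes their mind about one pair changes the collective decision on at most one pair. We keep only this consequence of locality, and allow $L$ collective pairs to change instead of one. The rule may now consult the whole profile. Nevertheless, if it maps strict rankings to strict rankings and is neutral or Paretian, its values retain a propositional form. For fixed $L$, a fixed number of agents and many alternatives, membership in each top set of the collective ranking is decided, for almost all alternatives, by a Boolean function of at most $\lfloor (L+1)/2\rfloor$ statements "agent $i$ ranks this alternative among the first $q$". This bound is exact. We also show that all stable rules of this kind become approximately dictatorial under either of two stronger logical requirements: first-order definability, or neutrality and stability on intransitive profiles as well.

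The closest earlier work treats $L=1$. This condition was introduced by Sato [5] under the name *bounded response*. Muto and Sato [6] proved that, together with a weak additional axiom, it implies exact dictatorship for four or more alternatives. We know of no description of the rules for $L\ge2$. Continuity and proximity conditions in social choice go back to Chichilnisky [7] and Baigent [8]. Our examples use the min–max formulas of Moulin [9]. They include ranking by median rank [10], which resembles the grading methods of Balinski and Laraki [11]. What is new here is that stability forces this form. The representation of rankings by random points in a cube is borrowed from the theory of permutation limits [12].

## 2 General design

We use the model $\mathfrak C_2(A)$ of [2]. Here $A$ is a set of $m$ alternatives, and $C$ is the set of functions that choose one element from each pair, or equivalently the set of tournaments on $A$. Let $R\subseteq C$ be the set of *rational* functions, those given by linear orders. We write an element of $R$ as a *ranking*, a bijection $r:A\to\{1,\dots,m\}$ in which smaller values are better. Its *top sets* are
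$$T_t(r)=\{a\in A: r(a)\le t\},\qquad 0\le t\le m .$$

**Definition 1.** A *total rule* is a function $f:C^n\to C$, and a *ranking rule* is a function $f:R^n\to R$. Both are required to be unanimous: $f(c,\dots,c)=c$. A rule is

1. *neutral* if it commutes with the permutations of $A$;
2. *Paretian* if it prefers $a$ to $b$ whenever all agents do;
3. *local* if its choice from each pair depends only on the individual choices from that pair;
4. a *dictatorship* if it is a projection.

A local and neutral rule is determined by its family $\mathscr K$ of *decisive coalitions*, those that win a pair against their complement. Arrow's theorem [13] says that for $m\ge3$ every local ranking rule is a dictatorship.

The set $R$ is closed under permutations of $A$, and any ranking rule extends to a total rule that preserves $R$. Thus, without locality, the criterion of [2] excludes no ranking rule, and some substitute for locality is needed.

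Let $d(c,c')$ be the number of pairs on which $c,c'\in C$ differ. The distance between two profiles is the sum of the distances between their components.

**Definition 2.** Let $L$ be a positive integer. A rule $f$ is *$L$-stable* if $d(f(P),f(Q))\le L\,d(P,Q)$ for all profiles $P,Q$ in its domain.

On $R$, the distance $d$ is the least number of swaps of adjacent alternatives. So it suffices to check stability when $d(P,Q)=1$. Every local rule is $1$-stable. For rankings we will use the inequalities
$$d(r,r')\le\sum_{a}|r(a)-r'(a)|=\sum_t|T_t(r)\,\triangle\, T_t(r')|\le 2d(r,r'),\tag{1}$$
$$|T_t(r)\,\triangle\, T_t(r')|\le 2\sqrt{d(r,r')}.\tag{2}$$
The first is due to Diaconis and Graham [14]. The second holds because the rankings disagree on every pair with one element in $T_t(r)\setminus T_t(r')$ and the other in $T_t(r')\setminus T_t(r)$.

**Definition 3.** Take agents $i_1,\dots,i_K$ (repetitions are allowed), integers $q_1,\dots,q_K$, and a function $h:\{0,1\}^K\to\{0,1\}$. The corresponding *$K$-threshold set* of a profile $P=(r_1,\dots,r_n)\in R^n$ is
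$$\{a\in A:\ h([r_{i_1}(a)\le q_1],\dots,[r_{i_K}(a)\le q_K])=1\},$$
where brackets denote truth values. It is *monotone* if $h$ is monotone.

## 3 The rational case: Neutrality + Stability ≈ Thresholds

We begin with the examples.

**Proposition 1.** *For any $i_1,\dots,i_K$, $q_1,\dots,q_K$ and monotone $h$ there is a neutral, Paretian, $(2K-1)$-stable ranking rule $f$ such that, for every profile $P$, the corresponding threshold set is a top set of $f(P)$.*

*Proof.* If $h$ is constant, take a dictatorship. Otherwise write $h(z)=\bigvee_{I\in\mathcal I}\bigwedge_{j\in I}z_j$, where $\mathcal I$ and its members are nonempty. Rank the alternatives by increasing score
$$\operatorname{sc}(a)=\min_{I\in\mathcal I}\ \max_{j\in I}\ \bigl(K(r_{i_j}(a)-q_j)+j\bigr).$$
The integers $K(r_{i_j}(a)-q_j)+j$ are distinct for distinct pairs $(a,j)$, so there are no ties. The rule is neutral and Paretian, and the threshold set equals $\{a:\operatorname{sc}(a)\le K\}$.

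A swap of adjacent alternatives $a,b$ changes only $\operatorname{sc}(a)$ and $\operatorname{sc}(b)$, each by at most $K$. Each of $a,b$ therefore passes at most $K-1$ of the remaining alternatives. Together with $\{a,b\}$, at most $2K-1$ pairs are reversed. ∎

In particular, take $K=n$, $i_j=j$, $q_j=0$, and let $\mathcal I$ consist of all $k$-element sets. We obtain the *quantile rule* $\beta_k$, which orders the alternatives by their $k$-th best rank and breaks ties using the agents' indices. It is $(2n-1)$-stable.

Our main result is the converse of Proposition 1.

**Theorem 1.** *Let $n,L\ge1$, $K=\lfloor (L+1)/2\rfloor$ and $\varepsilon>0$. There is $m_0$ such that the following holds for $m\ge m_0$. If $f:R^n\to R$ is $L$-stable and is neutral or Paretian, then for every profile $P$ and every $t$ there is a $K$-threshold set $\Theta$ of $P$ with*
$$|T_t(f(P))\,\triangle\,\Theta|\le\varepsilon m .$$
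*If $f$ is Paretian, $\Theta$ can be taken monotone.*

This locates the exact point at which the approximate form of Arrow's theorem breaks down.

**Corollary 1.** *Fix $n\ge2$ and $\varepsilon>0$. For large $m$, every $2$-stable ranking rule that is neutral or Paretian has an agent $i$ with $d(f(P),r_i)\le\varepsilon m^2$ for all $P$. For small $\varepsilon$ this is false for $3$-stable rules, even those that are both neutral and Paretian.*

Call a sequence of rules $f_m$, with $n$ fixed, *asymptotically anonymous* if permuting the agents changes $f_m(P)$ on $o(m^2)$ pairs, uniformly in $P$. The quantile rules have this property, since at most $n$ alternatives share the same $k$-th best rank.

**Corollary 2.** *Let $(f_m)$ be an asymptotically anonymous sequence of $L$-stable ranking rules, each neutral or Paretian. Then $L\ge 2n-1$. If the rules are Paretian and $L\le 4n-2$, then for a uniformly random profile $P$*
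$$\min_k\ \mathbb E\, d(f_m(P),\beta_k(P))=o(m^2).$$

The next two theorems impose the stronger logical requirements.

**Theorem 2.** *Fix $n$, $L$ and $0<\varepsilon<1/10$. For large $m$ and every neutral $L$-stable total rule $f$ there is a local and neutral total rule $g$ such that $d(f(P),g(P))\le\varepsilon m^2$ for all $P\in R^n$. If $f$ maps $R^n$ into $R$, then $g$ is a dictatorship.*

**Theorem 3.** *Suppose that a first-order formula $\varphi(x,y)$ in the language of $n$ linear orders defines a ranking rule $f_m$ for every $m$, and that all $f_m$ are $L$-stable for one $L$. Then there is an agent $i$ with $\max_P d(f_m(P),r_i)=o(m^2)$.*

**Remarks.**

1. Proposition 1 and Theorem 1 together characterize, up to $o(m)$ alternatives, the sets that an $L$-stable Paretian rule can put on top at a given profile. For $n\ge2$ the value of $K$ cannot be lowered. Indeed, on a uniformly random profile the points $(r_1(a),r_2(a))/m$ are asymptotically equidistributed in the square, and a region bounded by a staircase with $K$ sides cannot be approximated using fewer thresholds.

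2. The number $K$ bounds the thresholds of all agents together. Each top set is therefore approximately determined by at most $K$ agents, although these agents may depend on the profile and on $t$.

3. Under a local neutral rule, the alternatives that beat a given $b$ form a threshold set with $q_i=r_i(b)-1$. Theorem 1 says that a stable rule acts in much the same way, but compares alternatives with fictitious benchmarks. The Borda rule is far from this form: on a random profile its top half approximates a half-space oblique to the axes.

4. The error term in Corollary 1 cannot be removed. Follow agent 1, but exchange this agent's first two alternatives whenever the second is the best for agent 2. This rule is neutral, Paretian, $2$-stable and not a dictatorship.

5. By Theorem 1 of [2], the rule $g$ in Theorem 2 has the same invariant sets as one of the four rules $\delta,\nu,\lambda,\mu$ listed there. Thus that classification reaches stable nonlocal rules, approximately and on rational profiles.

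6. Rules defined without quantifiers are local, and Arrow's theorem applies to them directly; compare Rubinstein's definable preferences [15]. Theorem 3 allows arbitrary first-order quantifiers. The quantile rules escape it because they compare cardinalities. This operation is logical by Tarski's criterion but is not first-order.

## 4 Topological approach and the proof of Theorem 1

We first replace a sequence of profiles by a continuous function on a cube, which records the limiting collective rank. A fixed-point argument then shows that the boundary of each sublevel set lies on finitely many hyperplanes perpendicular to the axes. Finally, we count these hyperplanes by testing stability on a cyclic shift.

Neutrality and the Pareto condition enter the count only through the following lemma.

**Lemma 1.** *Let $f$ be an $L$-stable ranking rule that is neutral or Paretian, and let $r=f(r_1,\dots,r_n)$. Then for all $a,b\in A$*
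$$|r(a)-r(b)|\le 2L\sum_i|r_i(a)-r_i(b)|.$$

*Proof.* Let $r(a)>r(b)$. A ranking that puts $a$ above $b$ reverses the pair $\{a,b\}$. It also reverses one of $\{a,c\}$, $\{b,c\}$ for each $c$ lying between them in $r$. Its distance from $r$ is therefore at least $r(a)-r(b)$.

If $f$ is neutral, we obtain such a collective ranking by exchanging $a$ and $b$ for all agents. If $f$ is Paretian, we obtain one by lifting $a$ just above $b$ for the agents who prefer $b$. Either operation moves the profile by at most $2\sum_i|r_i(a)-r_i(b)|$. ∎

Fix $n$ and $L$. For infinitely many $m$, let $f_m$ be a rule as in Lemma 1 and let $P_m$ be a profile. Fix a nonprincipal ultrafilter on these values of $m$. Until the end of the proof of Theorem 1, limits in $m$ and the symbol $o(\cdot)$ refer to this ultrafilter. For random quantities they are understood in probability.

Fix $\eta\in(0,1]$ and a set $U\subseteq A$ of $\lfloor\eta m\rfloor$ alternatives. Let $\mathcal M$ be the set of probability densities on $[0,1]^n$ that are bounded and bounded away from zero. We identify $p\in\mathcal M$ with its measure, and denote its $i$-th marginal by $p_i$. Given $p$, assign a point $X_a\in[0,1]^n$ to every alternative:

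- for $a\notin U$, put $X_a=(r_1(a),\dots,r_n(a))/(m+1)$, using the ranks in $P_m$;
- for $a\in U$, draw the points $X_a$ independently with density $p$.

Let $Q$ be the profile in which agent $i$ orders the alternatives by increasing $i$-th coordinate. Ties have probability zero. Let $S_a$ be the rank of $a$ in $f_m(Q)$, divided by $m$.

**Lemma 2.** *For each $p\in\mathcal M$ there is a continuous function $\phi_p:[0,1]^n\to[0,1]$ with the following properties.*

(a) $\max_{a\in A}|S_a-\phi_p(X_a)|=o(1)$.

(b) *We have $|\phi_p(x)-\phi_p(y)|\le\rho_p(x,y)$, where*
$$\rho_p(x,y)=2L\sum_i\bigl(|x_i-y_i|+\eta\,p_i([x_i,y_i])\bigr)$$
*and $[x_i,y_i]$ is the interval between $x_i$ and $y_i$.*

(c) *For every interval $J$, we have $\eta\,p(\phi_p^{-1}(J))\le|J|$. In particular, the level sets of $\phi_p$ have volume zero.*

(d) *The map $p\mapsto\phi_p$ is continuous from the $L^1$ norm to the uniform norm.*

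*Proof.* Lemma 1 and the Glivenko–Cantelli theorem give, uniformly in $a$ and $b$,
$$|S_a-S_b|\le\rho_p(X_a,X_b)+o(1).\tag{3}$$
Note that $\rho_p(x,y)\le 2L(1+\sup p)\|x-y\|_1$.

Changing one point $X_a$ moves $Q$ by at most $nm$. By stability and (1), the vector $(S_b)_{b\in A}$ then moves by at most $2nL$ in the $\ell_1$ norm. For a cube $B\subseteq[0,1]^n$, the variable
$$Z_B=\frac1m\sum_{a\in U,\ X_a\in B}S_a$$
therefore changes by at most $(2nL+1)/m$. By the Efron–Stein inequality [16], its variance is $O(1/m)$. Hence $Z_B$ converges to a constant, and the mean of $S_a$ over the random points in $B$ converges to a constant $v_B$.

By (3), $|v_B-v_{B'}|\le\sup_{B\times B'}\rho_p$. So $v_B$ has a limit as $B$ shrinks to a point $x$. Call this limit $\phi_p(x)$; it satisfies (b). Applying (3) within each cube of a fine partition gives (a).

At most $m|J|+1$ of the numbers $S_a$ lie in an interval $J$. Enlarging $J$ slightly and using (a) and the law of large numbers, we obtain (c).

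For (d), let $\|p-p'\|_1=\delta$. Couple the two constructions so that, independently for each $a\in U$, the two points coincide on an event on which their common value has density $\min(p,p')$. Then $(\eta\delta/2+o(1))m$ points differ. The $\ell_1$ estimate above and (a) give
$$\int|\phi_p-\phi_{p'}|\min(p,p')\le nL\delta,\qquad\text{so}\qquad\int|\phi_p-\phi_{p'}|\,p\le(nL+1)\delta .$$
Also $\rho_{p'}\le\rho_p+2nL\delta$. Suppose that $|\phi_p-\phi_{p'}|\ge\alpha>0$ at some point. For small $\delta$, property (b) shows that the difference is at least $\alpha/2$ on a neighborhood whose $p$-measure has a positive lower bound independent of $p'$. For small enough $\delta$ this contradicts the integral estimate. ∎

A *box* is a product of nonempty open subintervals of $(0,1)$. A box is *split* for $(p,\tau)$ if $\phi_p$ takes values both below and above $\tau$ on it. Boxes are *separated* if their projections to each coordinate axis are pairwise disjoint. Let $k^*$ be the supremum, over all $p\in\mathcal M$ and all $\tau$, of the number of separated boxes split for $(p,\tau)$.

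The next lemma gathers many alternatives into small clusters that all straddle the same collective level. The difficulty is that the rule may react to the clusters. A fixed-point theorem accounts for this reaction.

**Lemma 3.** *Suppose that $k\ge1$ separated boxes are split for $(p,\tau)$, and let $\gamma>0$. Then there are $w\in(0,1/k)$ and separated open cubes $B_1,\dots,B_k$ of a common side $\ell$ such that*
$$(1+\sup p)\,\ell\le\gamma\eta w\tag{4}$$
*and all $B_j$ are split for $(\tilde p,\tau)$, where*
$$\tilde p=(1-kw)\,p+w\sum_{j=1}^k\ell^{-n}\mathbf 1_{B_j}.\tag{5}$$
*Moreover, $k^*\le 8nL$.*

*Proof.* Choose $\alpha>0$ and points $x^j,y^j$ in the $j$-th box with $\phi_p(x^j)<\tau-2\alpha$ and $\phi_p(y^j)>\tau+2\alpha$. Every density of the form (5) is within $2kw$ of $p$ in $L^1$, whatever the cubes. By Lemma 2(d), we can fix $w$ so that $\|\phi_{\tilde p}-\phi_p\|_\infty<\alpha$ for all such densities.

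Next choose $\ell$ so small that (4) holds, that $\phi_p$ oscillates by less than $\alpha$ on cubes of side $\ell$, and that every such cube centered on the segment from $x^j$ to $y^j$ lies in the $j$-th box.

For $u\in[0,1]^k$, let $B_j(u)$ be the cube centered at $(1-u_j)x^j+u_jy^j$, and let $\tilde p(u)$ be the resulting density (5). Let $G_j(u)$ be the mean of $\phi_{\tilde p(u)}-\tau$ over $B_j(u)$. By Lemma 2(d), the map $G=(G_1,\dots,G_k)$ is continuous. By construction, $G_j<0$ on the face $u_j=0$ and $G_j>0$ on the face $u_j=1$.

The Poincaré–Miranda theorem [17] states that a continuous map $[0,1]^k\to\mathbb R^k$ with these signs has a zero. At such a zero, $\phi_{\tilde p}$ has mean $\tau$ on each cube. It is not constant there, by Lemma 2(c). So each cube is split.

For the last claim take $\gamma=1$. Since the cubes are separated, the projection of $B_j$ to any axis has marginal $\tilde p$-measure at most $w+\ell\sup p$. By Lemma 2(b) and (4), $\phi_{\tilde p}$ oscillates by at most $4nL\eta w$ on $B_j$. Thus it maps all the cubes into an interval of length $8nL\eta w$ centered at $\tau$. Their total $\tilde p$-measure is at least $kw$, so Lemma 2(c) gives $k\le8nL$. ∎

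A *wall* is a hyperplane $\{x_i=c\}$ with $0<c<1$. A finite set of walls divides $(0,1)^n$ into boxes, which we call *cells*.

**Lemma 4.** *For every $p\in\mathcal M$ and $\tau$ there is a set of at most $k^*$ walls none of whose cells is split for $(p,\tau)$.*

*Proof.* Call a point of $(0,1)^n$ *critical* if every box containing it is split. Points that differ pairwise in every coordinate have separated neighborhoods. So a family of critical points with this property has at most $k^*$ members. Take a maximal such family. The finitely many walls through its members cover all critical points.

In a cell of these walls, every point has a neighborhood on which $\phi_p\le\tau$, or one on which $\phi_p\ge\tau$. It cannot have both, because level sets have volume zero. By connectedness, the same inequality holds throughout the cell. We call the cell *low* or *high* accordingly.

Now take an inclusion-minimal finite set $W$ of walls with no split cell. Each wall in $W$ contains the common face of a low cell and a high cell, since otherwise it could be deleted. All points in the relative interior of this face are critical. Choose one such point on each wall, with its free coordinates generic. These points differ pairwise in every coordinate. Hence $|W|\le k^*$. ∎

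**Lemma 5.** $2k^*-1\le L$.

*Proof.* Let $k=k^*\ge1$ and $\gamma>0$. Since $k^*$ is finite, it is attained by some $(p,\tau)$. Take $w,\ell,B_j,\tilde p$ from Lemma 3, and write $\phi=\phi_{\tilde p}$. Choose an open interval $J\ni\tau$ such that all $B_j$ are split at every level $\tau'\in\overline J$.

*Step 1: a single agent governs each cube.* Apply Lemma 4 at a level $\tau'\in\overline J$. Each of the $k$ cubes meets a wall, no wall meets two cubes, and there are at most $k$ walls. So each cube meets exactly one wall. Up to a null set, $B_j\cap\{\phi<\tau'\}$ is one of the two parts into which that wall cuts $B_j$.

These parts increase with $\tau'$. They are therefore all cut off in the same coordinate $i_j$ and from the same side. Thus there is a sign $\epsilon_j$ such that, up to a null set,
$$B_j\cap\{\phi<\tau'\}=\{x\in B_j:\epsilon_jx_{i_j}<c_j(\tau')\}\qquad(\tau'\in\overline J).$$
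The function $c_j$ is continuous because level sets are null. It is strictly increasing because every open subinterval of $J$ has a nonempty open preimage in $B_j$. On the slab
$$\Sigma_j=\{x\in B_j:\epsilon_jx_{i_j}\in c_j(J)\}$$
we consequently have $c_j(\phi(x))=\epsilon_jx_{i_j}$ and $\phi(x)\in J$ almost everywhere.

Put $M_j=\eta w|c_j(J)|/\ell$, and number the cubes so that $M_1$ is the smallest. Let $H:J\to(0,1)$ be the increasing affine rescaling of $c_1$ onto $(0,1)$, and put $v=H\circ\phi$ on the slabs. On $\Sigma_1$, the function $v$ is almost everywhere the rescaled coordinate $\epsilon_1x_{i_1}$.

*Step 2: a cyclic shift.* Draw each random point by first choosing a summand of (5). Say that $a$ has *type $j$* if its point is drawn from the summand on $B_j$ and lies in $\Sigma_j$. There are $(M_j+o(1))m$ alternatives of type $j$.

Fix $\theta\in(0,1/2)$. For every alternative of type 1, change the coordinate $i_1$ so that $v$ becomes $v+\theta$ modulo 1. Let $Q'$ be the new profile. The new configuration of points has the same distribution as the old one. Hence Lemma 2(a) applies to both $Q$ and $Q'$, with the same function $\phi$.

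We use two elementary facts about this shift of $(0,1)$. It reverses two points exactly when one of them wraps around and the other does not. Also, the set of points that it carries across a given $v_0\in(0,1)$, in either direction, has measure $2\min(\theta,v_0,1-v_0)$. All counts below follow from these facts and the law of large numbers.

*Step 3: the individual distance.* Only the ranking of agent $i_1$ changes. The number of reversed pairs within type 1 is $(\theta(1-\theta)M_1^2+o(1))m^2$.

Any other reversed pair contains an alternative that is not of type 1, but whose coordinate $i_1$ lies in the projection of $\Sigma_1$. As the cubes are separated, this alternative lies outside $U$ or was drawn from the summand $(1-kw)p$. By (4), the number of such alternatives is at most
$$\bigl((1+\sup p)|c_1(J)|+o(1)\bigr)m\le(\gamma M_1+o(1))m .$$
Therefore
$$d(Q,Q')\le\bigl(\theta(1-\theta)+2\gamma\theta\bigr)M_1^2m^2+o(m^2).$$

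*Step 4: the collective distance.* By Lemma 2(a), the collective ranking agrees with the order of the values $\phi(X_a)$ on all but $o(m^2)$ pairs, both before and after the shift. On the slabs this is the order of the values $v$. Count the pairs within type 1, and the pairs consisting of types 1 and $j\ge2$. This gives
$$d(f_m(Q),f_m(Q'))\ge\Bigl(\theta(1-\theta)M_1^2+2M_1\sum_{j\ge2}M_j\,\mathbb E_j\min(\theta,v,1-v)\Bigr)m^2-o(m^2),$$
where $\mathbb E_j$ is the mean over $\Sigma_j$.

Since $0<v<1$ almost everywhere on $\Sigma_j$, the ratio $\mathbb E_j\min(\theta,v,1-v)/\theta$ tends to $1$ as $\theta\to0$. Compare Steps 3 and 4 using stability, pass to the limit in $m$, divide by $\theta M_1^2$, and let $\theta\to0$. As $M_j\ge M_1$, we obtain
$$1+2(k-1)\le L(1+2\gamma).$$
Since $\gamma$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 1.* Suppose that the theorem fails for some $\varepsilon$. Take counterexamples $(f_m,P_m,t_m)$ for infinitely many $m$. If it is the monotone assertion that fails, take them all Paretian. Choose $\eta$ with $\eta+2\sqrt{nL\eta}<\varepsilon$. Apply the construction above with $p\equiv1$, and put $\tau=\lim t_m/m$.

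By Lemmas 4 and 5, there are at most $K$ walls all of whose cells are low or high. The union $E$ of the low cells is described, off the walls, by a Boolean function $h$ of at most $K$ inequalities $x_i<c$.

If the rules are Paretian, Lemma 2(a) shows that $\phi_p$ is nondecreasing in each coordinate. We may then take $h$ to be the disjunction, over the low cells, of the conjunction of those inequalities $x_i<c$ that hold on the cell. Indeed, a point satisfying such a conjunction is coordinatewise below some point of that low cell. This $h$ is monotone.

Only $o(m)$ alternatives have $S_a$ within $o(1)$ of $\tau$, and at most $K$ lie on walls. By Lemma 2(a), the set $T_{t_m}(f_m(Q))$ therefore differs from $\{a:X_a\in E\}$ in $o(m)$ alternatives.

For $a\notin U$, the inequality $(X_a)_i<c$ is a threshold condition on the rank $r_i(a)$ in $P_m$. So $\{a:X_a\in E\}$ differs from a $K$-threshold set $\Theta$ of $P_m$, defined by $h$, in at most $\eta m+K$ alternatives.

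Finally, $d(P_m,Q)\le n\eta m^2$. By stability and (2),
$$|T_{t_m}(f_m(P_m))\,\triangle\,\Theta|\le\bigl(\eta+2\sqrt{nL\eta}+o(1)\bigr)m .$$
This contradicts the choice of the counterexamples. ∎

*Proof of Corollary 1.* Here $K=1$. Apply Theorem 1 with a small error $\varepsilon'$. Each $T_t(f(P))$ is then within $2\varepsilon'm$ alternatives of $T_t(r)$, where $r$ is one of the $n$ individual rankings or the reverse of one. We show that this choice among $2n$ possibilities can be made independent of $P$ and $t$.

Fix a set $U$ of size $u=(\eta+o(1))m$, divided into equal parts $U_z$ indexed by $z\in\{0,1\}^n$. Call a profile *pinned* if each agent $i$ puts the parts with $z_i=0$ at the top and the other parts at the bottom, in a fixed order. Let $P$ be pinned and $u\le t\le m-u$. The $2n$ possible sets $T_t(r)$ then meet $U$ in $2n$ fixed subsets, which differ pairwise in at least $u/2$ elements.

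An adjacent swap outside $U$, or a change of $t$ by one, changes $T_t(f(P))$ in fewer than four elements, by (2). These moves connect all the pairs $(P,t)$ under consideration. If $4\varepsilon'm+4<u/2$, the same choice of $r$ therefore serves for all of them.

By (1), $d(f(P),r)\le2\varepsilon'm^2+4u^2$ for pinned $P$. Every profile is within $num$ of a pinned one, each ranking moving by at most $um$. So for every profile
$$d(f(P),r)\le2\varepsilon'm^2+4u^2+(2n+1)um .$$
Take $\eta$, and then $\varepsilon'$, small. Unanimity rules out a reversed ranking, which proves the first claim.

For the second claim, apply $\beta_2$ to the first two agents. This rule is $3$-stable. On a random profile it is at distance of order $m^2$ from every agent, since $\max(x_1,x_2)$ orders a positive proportion of pairs of points differently from each $x_i$. ∎

*Proof of Corollary 2.* Use the construction with $\eta=1$, $p\equiv1$ and any nonprincipal ultrafilter. Then $Q$ is a uniformly random profile. Permuting the coordinates preserves the distribution of the points. Asymptotic anonymity, (1) and Lemma 2(a) therefore show that $\phi=\phi_p$ is a symmetric function. By Lemma 2(c), the set $E_\tau=\{\phi<\tau\}$ has volume $\tau$. In the rest of the proof we ignore null sets.

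If $L<2n-1$, then $K<n$. By Lemmas 4 and 5, $E_{1/2}$ does not depend on some coordinate. By symmetry it depends on none, which is absurd.

Now let the rules be Paretian and $L\le4n-2$, so that $K<2n$. For $0<\tau<1$, some coordinate $x_i$ carries at most one wall. Thus $E_\tau$ depends on $x_i$ only through an inequality $x_i<c$. By symmetry this holds for every coordinate, with the same $c$. Monotonicity and symmetry now give $E_\tau=\{x_{(k)}<c\}$, where $x_{(k)}$ is the $k$-th smallest coordinate.

The sets of this form and of volume $\tau$ are distinct for distinct $k$. Each of them varies continuously in measure with $\tau$, and so does $E_\tau$. Hence $k$ does not depend on $\tau$, and $\phi$ is a strictly increasing function of $x_{(k)}$.

The individual ranks, divided by $m$, are uniformly close to the coordinates. So Lemma 2(a) gives $\mathbb E\,d(f_m(Q),\beta_k(Q))=o(m^2)$ along the ultrafilter. As the ultrafilter was arbitrary, the claim follows. ∎

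## 5 Block profiles and the proofs of Theorems 2 and 3

Let $\pi$ be a profile on $\{1,\dots,s\}$. A *block profile* with pattern $\pi$ consists of a partition $A=V_1\cup\dots\cup V_s$ on which the agents compare different blocks according to $\pi$, and all agree inside each block. In both proofs we show that the collective decision between two blocks does not depend on the block sizes. Stability then forces locality.

*Proof of Theorem 2.* Choose $N\ge3$ with $((L+1)n+1)/N<\varepsilon$. Let $s\in\{N^n,N^n+1\}$ have the same parity as $m$, and assume that $m$ is large. Call a vector of block sizes *admissible* if the sizes are odd, are at least $m^{2/3}$, and sum to $m$. On a block of size $2k+1$ use the cyclic tournament on $\mathbb Z_{2k+1}$, in which $x$ beats $x+1,\dots,x+k$.

Rotating a single block is an automorphism of the profile. By neutrality, $f$ therefore decides all pairs between two given blocks in the same direction. This defines a tournament $F(\pi)$ on $\{1,\dots,s\}$, which so far may depend on the sizes.

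Deleting $0$ and $k+1$ from the cyclic tournament on $\mathbb Z_{2k+3}$ leaves a cyclic tournament. So we can transfer two alternatives between blocks while moving the profile by at most $2nm$. This changes at most $2nLm$ collective choices, whereas reversing a pair of blocks requires at least $(m^{2/3}-2)^2$. Such transfers connect all admissible size vectors. Hence $F(\pi)$ does not depend on the sizes.

Suppose that $\pi$ and $\pi'$ differ in one agent's choice from one pair other than $\{u,v\}$. Give $V_u$ and $V_v$ at least $m/3$ elements each, and every other block at most $m^{2/3}+2$. The two block profiles are then at distance $O(m^{5/3})$. Their images under $f$ cannot differ on all $m^2/9$ or more pairs between $V_u$ and $V_v$. Thus $F(\pi)$ and $F(\pi')$ agree on $\{u,v\}$.

It follows that $F$ is local. It is also neutral and unanimous. Let $g$ be the local rule on $A$ with the same decisive coalitions. On block profiles of the above kind, $f$ and $g$ agree on all pairs from different blocks.

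Now let $P\in R^n$. Group the alternatives by the vector
$$z(a)=\bigl(\lceil Nr_1(a)/m\rceil,\dots,\lceil Nr_n(a)/m\rceil\bigr).$$
Reassign $O(m^{2/3})$ alternatives to obtain $s$ blocks of admissible sizes. Let agent $i$ compare blocks by $z_i$, deciding the remaining comparisons arbitrarily, and let $Q$ be the resulting block profile.

The preferences of agent $i$ change only on pairs with equal $z_i$ and on pairs containing a reassigned alternative. So $d(P,Q)\le nm^2/N+o(m^2)$. There are at most $m^2/N+o(m^2)$ pairs inside blocks. Since $g$ is $1$-stable,
$$d(f(P),g(P))\le(L+1)\,d(P,Q)+m^2/N+o(m^2)\le\varepsilon m^2 .$$

Finally, suppose that $g$ is not a dictatorship. By Arrow's theorem, its decisive coalitions produce a cycle on some rational profile with three alternatives. Replace each of these by a unanimously ordered block of at least $\lfloor m/3\rfloor$ alternatives, obtaining $P\in R^n$. Then $g(P)$ contains $\lfloor m/3\rfloor^2$ cyclic triangles with no pair in common. Its distance from $R$ thus exceeds $\varepsilon m^2$, so $f(P)\notin R$. ∎

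*Proof of Theorem 3.* Let $e$ be the quantifier rank of $\varphi$. Use rational patterns, and linearly ordered blocks with more than $2^{e+1}$ elements. Call an alternative *interior* if at least $2^e$ elements of its block lie on each side of it.

Two finite linear orders with at least $2^e$ elements are indistinguishable in the $e$-round Ehrenfeucht–Fraïssé game [18]. Play this game separately in each block, with $V_u$ and $V_v$ cut at interior elements $a$ and $b$. This shows that, for $u\ne v$, the truth of $\varphi(a,b)$ depends only on $\pi$, $u$ and $v$. We obtain a ranking rule $F$ on $\{1,\dots,s\}$ for every $s\ge2$.

Let $V_u$ and $V_v$ have $w$ elements each, and keep the other sizes fixed. The profile is then within $O(w)$ of a two-block profile in which the agents compare the blocks as they compare $u$ and $v$. Let $w\to\infty$. By stability, $F(\pi)$ decides $\{u,v\}$ as the two-block rule does. Thus all the rules $F$ are local and have the same decisive coalitions. By Arrow's theorem they have a common dictator $i$.

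Approximate an arbitrary profile by a block profile as in the preceding proof, now ordering each block linearly and breaking ties between blocks by a fixed linear order. For fixed $N$, only $O(1)$ alternatives are not interior. The same estimate gives
$$d(f_m(P),r_i)\le\frac{(L+1)n+1}{N}\,m^2+o(m^2),$$
uniformly in $P$. Since $N$ is arbitrary, the theorem follows. ∎

## 6 Concluding remarks

Theorem 1 describes the possible top sets at each profile. It does not describe how the thresholds can vary from one profile to another, and a classification of whole rules would need this information. Our proof uses compactness and gives no explicit value of $m_0$. It would be useful to know the true order of the error, and what remains valid when $L$ grows with $m$.

Theorem 2 compares $f$ with a local rule only on rational profiles. We have not determined on which other symmetric domains a stable neutral rule must be nearly local. Collective indifference and choice from larger menus also lie outside the present results. In those settings, a natural first step would be to find an analogue of Lemma 1.
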